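\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\begin{frontmatter}

\title{Sharp regularity thresholds for the optimal Gauss-Markov approximation of a process with stochastic drift under power-type costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best approximation, by an Ornstein-Uhlenbeck type process, of the solution of a linear equation with stochastic drift. The running cost behaves, together with its derivatives, like the $p$-th power of the error, $1<p<\infty$, and the final cost is compatible with it. The known existence theorem assumes that the mean cost is non-degenerate and that the derivative of the unknown minimizer is integrable. We replace both assumptions by one condition on the data: the integrated drift is a curve of H\"older order $s$ in $L^q(\Omega)$, with $p\le q<\infty$. The optimal approximation exists and is unique if $p\ge2$ and $s\ge q/(q-p+2)$, or if $p<2$ and $s>1+(2-p)/q$. For $p\ne2$ these exponents cannot be lowered. The case of equality for $p<2$ is left open. We give applications to drifts with jumps and to a neuron with excitatory and inhibitory inputs.
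\end{abstract}

\end{frontmatter}

\section{Introduction}

Stochastic differential equations whose drift carries its own source of randomness are common in applied probability. In neuronal modeling, for instance, they describe a membrane potential driven by random synaptic inputs \cite{Tuckwell}. This paper deals with the equation
\begin{equation}\label{SDE}
dX(t)=[a(t)X(t)+z(t)]dt+\sigma dW(t),\qquad X(0)=x_0,
\end{equation}
where $z$ is a stochastic process. In general $X$ is neither Gaussian nor Markov. Ascione, D'Onofrio, Kostal and Pirozzi \cite{ADKP} proposed to replace $z$ by the deterministic function $f\in L^1(0,T)$ that minimizes a mean cost of the error, which produces a Gauss-Markov process. The error has the form $Z(t)-F(t)$, where $Z$ and $F$ are damped integrals of $z$ and $f$. For a strictly convex and coercive cost there is a best value $m(t)$ of $F(t)$ at each time. The difficulty is to decide whether $m$ is absolutely continuous, because otherwise it does not come from any $f$.

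The main theorem of \cite{ADKP} gives existence and uniqueness under fourteen assumptions. Two of them provide the regularity of $m$. Assumption A11 requires the mean running cost to be $C^2$, with positive second derivative in the state variable, outside finitely many times. Assumption A12 requires the resulting expression for $m'$ to be integrable, so it is a hypothesis on the unknown. For the costs $|Z-F|^p$, that paper treats $p=2$, then $p>2$ with a positive drift and a further continuity hypothesis, and finally even $p$ with a Gaussian drift. The later work \cite{AD}, on multiplicative noise, obtains optimality conditions and characterizes existence through a family of penalized problems.

Here we remove A11 and A12 for all running costs of order $p\in(1,\infty)$, in the sense of Subsection \ref{Sec.main}, and we find how much regularity of the data is needed in their place. These costs may be asymmetric and depend on time. They form a narrower class than the abstract one of \cite{ADKP}, but they include every running cost used in its applications. Assume that the final cost satisfies a compatibility condition, which is necessary, and that $t\mapsto Z(t)$ has H\"older order $s$ in $L^q(\Omega)$, with $p\le q<\infty$. The critical order is
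\begin{equation}\label{crit}
s_*=s_*(p,q)=\begin{cases}
\dfrac{q}{q-p+2}, & p\ge2,\\[3mm]
1+\dfrac{2-p}{q}, & 1<p<2.
\end{cases}
\end{equation}
We prove existence and uniqueness for $s>s_*$, and also for $s=s_*$ when $p\ge2$. For every $p\neq2$ we construct a process that has all orders $s<s_*$ and admits no optimal approximation. In particular $s_*(p,p)=\max\{p/2,2/p\}$, and $s_*\to1$ as $q\to\infty$. We do not decide the case $p<2$, $s=s_*$.

The closest analytic results concern the regularity of roots. Ghisi and Gobbino \cite{GG} found the optimal regularity of radicals. Parusi\'nski and Rainer \cite{PR} proved that continuous roots of a monic polynomial of degree $n$ with $C^{n-1,1}$ coefficients are absolutely continuous. For the power cost with even $p$, the function $m$ is a root of a polynomial of degree $p-1$ built from the moments of $Z$, so their theorem applies when $s\ge p-1$. We need only $s\ge p/2$, and less if more moments are available. We also note that $1/s_*(p,p)$ is the H\"older exponent that Bj\"ornest{\aa}l's estimate \cite{Bj} gives for metric projections onto subspaces of $L^p$, although H\"older continuity alone does not bound the variation.

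For $p>2$ we borrow the use of Rolle's theorem from \cite{GG} and that of covers with overlap two from \cite{PR}. We combine them with an estimate showing that the Euler-Lagrange equation becomes flatter in time where it degenerates. For $p<2$ that equation need not be differentiable, and we use a martingale argument on dyadic intervals.

The remaining sections are organized in this way:
\begin{itemize}
\item Section \ref{Sec.2} recalls the approximation problem and fixes the notation;
\item Section \ref{Sec.3} contains the main result and its proof;
\item Section \ref{Sec.4} treats some families of drifts;
\item Section \ref{Sec.5} applies the results to a neuronal model;
\item Section \ref{Sec.6} collects some final comments.
\end{itemize}

\section{The linear equation and the approximation problem}\label{Sec.2}

\subsection{The linear equation}
Fix $T\in(0,\infty)$. Let $W$ be a Brownian motion with respect to a filtration $\{\cF_t\}$, which may be larger than its natural one. Let $a\in L^1(0,T)$, put $A(t)=\int_0^ta(u)du$, and let $z$ be progressively measurable with paths a.s. in $L^1(0,T)$. For $f\in L^1(0,T)$, denote by $X^f$ the solution of \eqref{SDE} with $f$ in place of $z$. By variation of constants, $X-X^f=Z-F$, where
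\begin{equation}\label{ZF}
Z(t)=e^{A(t)}\int_0^te^{-A(u)}z(u)du,\qquad F(t)=e^{A(t)}\int_0^te^{-A(u)}f(u)du.
\end{equation}
The map $f\mapsto F$ is a bijection from $L^1(0,T)$ onto
\[
\cA=\{F\in AC([0,T]):\ F(0)=0\},
\]
with inverse $f=F'-aF$.

\subsection{The approximation problem}
Given a measurable process $Z$ and non-negative Borel functions $J$ and $\Phi$, write
\[
\bar J(t,x)=\E[J(t,Z(t),x)],\qquad \bar\Phi(x)=\E[\Phi(Z(T),x)].
\]
The problem studied in \cite{ADKP} is to
\begin{equation}\label{prob}
\text{minimize}\quad \cJ[F]=\int_0^T\bar J(t,F(t))dt+\bar\Phi(F(T))\quad\text{over }F\in\cA.
\end{equation}
If $Z$ is given by \eqref{ZF} and $F^*$ is a solution, the optimal Gauss-Markov approximation of $X$ is $X^f$ with $f=(F^*)'-aF^*$.

\subsection{H\"older curves}
We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\Omega)$. Each $s>0$ is split as $s=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$. The Banach space $\Lip^s(L^q)$ consists of the $C^k$ curves $[0,T]\to L^q$ whose $k$-th derivative is $\gamma$-H\"older. Thus $\Lip^1$ means Lipschitz and $\Lip^2$ means $C^{1,1}$. For a real function $G\in C^k$ and a compact interval $I$, we denote by $[G]_{s,I}$ the $\gamma$-H\"older constant of $G^{(k)}$ on $I$. The letters $c,C$ stand for positive constants that may change from line to line.

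We use two classical facts about a continuous function $g:I\to\R$ (see \cite{Natanson}). By Banach's indicatrix formula, its total variation is
\[
\TV_I g=\int_\R\#\{t\in I:\ g(t)=x\}\,dx.
\]
By the Banach-Zarecki theorem, $g$ is absolutely continuous if it has bounded variation and maps null sets to null sets.

\section{Existence of the optimal approximation and sharpness of the conditions}\label{Sec.3}

\subsection{The main result}\label{Sec.main}
Fix $1<p<\infty$. We use the following assumptions; the first two define a running cost of order $p$.
\begin{itemize}
\item[B1] $J(t,z,x)=\ell(t,z-x)$, where $\ell(t,0)=0$, $\ell$ is smooth on $[0,T]\times(\R\setminus\{0\})$ and, for all $i,j\ge0$,
\[
|\partial_t^i\partial_y^j\ell(t,y)|\le C_{ij}|y|^{p-j},\qquad y\ne0;
\]
\item[B2] $\partial_y^2\ell(t,y)\ge c|y|^{p-2}$ for $y\ne0$;
\item[B3] $Z(0)=0$ and $t\mapsto Z(t)$ is continuous with values in $L^p$;
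\item[B4] $\bar\Phi$ is finite and attains its minimum at the minimum point of $\bar J(T,\cdot)$.
\end{itemize}
Assumptions B1 and B2 hold for $|y|^p$, and for $w_+(t)(y^+)^p+w_-(t)(y^-)^p$ with smooth positive weights. Assumption B4 corresponds to A14 in \cite{ADKP}. It holds if $\Phi$ is constant or if $\Phi(z,x)=\ell(T,z-x)$.

\begin{thm}\label{thmmain}
Let $1<p\le q<\infty$ and let $s_*$ be given by \eqref{crit}.
\begin{itemize}
\item[(a)] Assume B1--B4 and $Z\in\Lip^s(L^q)$, where $s\ge s_*$ if $p\ge2$ and $s>s_*$ if $p<2$. Then Problem \eqref{prob} has a unique solution $F^*\in\cA$. It is the only function that satisfies
\begin{equation}\label{EL}
\E\big[\partial_y\ell(t,Z(t)-F^*(t))\big]=0\qquad\forall t\in[0,T].
\end{equation}
\item[(b)] Let $p\ne2$, $\ell(t,y)=|y|^p$, $\Phi=0$ and $a\in L^1(0,T)$. On a suitable probability space there is a drift $z$, independent of $W$, such that the process $Z$ in \eqref{ZF} belongs to $\Lip^s(L^q)$ for every $s<s_*$, but Problem \eqref{prob} has no solution.
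\end{itemize}
\end{thm}

Part (a) includes cases in which A11 fails. For $p>2$, the derivative $\partial_x^2\bar J$ vanishes at the minimum point whenever $Z(t)$ is deterministic, and such times may fill an interval or a Cantor set. For $p<2$, the function $\bar J(t,\cdot)$ is not twice differentiable at the atoms of $Z(t)$.

We divide the proof into four parts:
\begin{itemize}
\item in Subsection \ref{Sec.opt} we reduce the problem to the absolute continuity of the pointwise minimizer;
\item in Subsection \ref{Sec.large} we prove this property for $p\ge2$;
\item in Subsection \ref{Sec.small} we prove it for $p<2$;
\item in Subsection \ref{Sec.sharp} we construct the counterexamples.
\end{itemize}

\subsection{Optimality conditions}\label{Sec.opt}
The next statement holds for general costs. It is a short form of the relaxation argument of \cite{ADKP}.

\begin{prop}\label{propred}
Let $\bar\Phi$ be finite and let $\bar J$ be finite and continuous. Suppose that each $\bar J(t,\cdot)$ is strictly convex and has a minimum point $m(t)$. Then $m$ is continuous. Problem \eqref{prob} has a solution if and only if $m\in\cA$ and $m(T)$ minimizes $\bar\Phi$. In that case $m$ is the only solution.
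\end{prop}
\begin{proof}
Fix $t_0$ and $\varepsilon>0$. The inequalities $\bar J(t,m(t_0)\pm\varepsilon)>\bar J(t,m(t_0))$ hold at $t_0$, hence for $t$ near $t_0$. By convexity they force $|m(t)-m(t_0)|<\varepsilon$, so $m$ is continuous.

For any $b\in\R$ there are uniformly bounded piecewise affine functions $F_n\in\cA$ with $F_n(T)=b$ and $F_n\to m$ pointwise on $(0,T)$. By dominated convergence,
\[
\inf_{\cA}\cJ=\int_0^T\bar J(t,m(t))dt+\inf_\R\bar\Phi.
\]
Thus $F\in\cA$ is a solution exactly when $F=m$ a.e. and $F(T)$ minimizes $\bar\Phi$. Since $F$ and $m$ are continuous, the claim follows.
\end{proof}

From here to the end of Subsection \ref{Sec.small} we assume B1--B3. The derivatives $\partial_t^i\partial_y^j\ell$ with $j<p$ are extended by $0$ at $y=0$, and we put $\phi=\partial_y\ell$.

\begin{lem}\label{lemineq}
Let $h=\partial_t^i\partial_y^j\ell$ with $r=p-j>0$, and let $0<\gamma\le\min\{1,r\}$. Then
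\begin{equation}\label{upper}
|h(t,y)-h(u,y')|\le C(|y|+|y'|)^{r-\gamma}|y-y'|^\gamma+C|t-u|\,|y'|^r.
\end{equation}
Moreover, for $y>y'$,
\begin{equation}\label{lower}
\phi(t,y)-\phi(t,y')\ge c\,(y-y')(|y|+|y'|)^{p-2}.
\end{equation}
\end{lem}
\begin{proof}
The last term in \eqref{upper} comes from $|\partial_th|\le C|y|^r$, so let $t=u$. If $|y-y'|\ge(|y|+|y'|)/2$, use $|h|\le C|y|^r$. Otherwise $1/3\le y/y'\le3$, and we use the mean value theorem.

To obtain \eqref{lower}, integrate B2 over $[y',y]$. For $p\le2$ we have $|w|^{p-2}\ge(|y|+|y'|)^{p-2}$ on this interval. For $p>2$, we have $|w|\ge(|y|+|y'|)/4$ on the quarter of the interval next to the endpoint of larger modulus.
\end{proof}

In particular $\ell(t,\cdot)$ is strictly convex and comparable to $|y|^p$. By \eqref{upper} and B3, $\bar J$ is finite and continuous. It is also strictly convex, coercive and differentiable in $x$, with $\partial_x\bar J(t,x)=-G_x(t)$, where
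\[
G_x(t)=\E[\phi(t,Z(t)-x)].
\]
Hence $m(t)$ exists and is the only $x$ with $G_x(t)=0$. Also $m(0)=0$. By Proposition \ref{propred}, part (a) of Theorem \ref{thmmain} follows once we show that $m$ is absolutely continuous.

\subsection{Gain of regularity for $p\ge2$}\label{Sec.large}
Since $G_{m(t)}(t)=0$, inequality \eqref{lower} gives
\begin{equation}\label{coerc}
|G_x(t)|\ge c\,|m(t)-x|\;\E\big[(|Z(t)-x|+|Z(t)-m(t)|)^{p-2}\big].
\end{equation}
We first show that it is enough to bound the variation of $m$.

\begin{lem}\label{lemN}
Suppose that $\|Z(t)-Z(u)\|_p\le\int_u^tb$ for all $u<t$, with $b\in L^1(0,T)$. If $p=2$, or if $p>2$ and $m$ has bounded variation, then $m$ is absolutely continuous.
\end{lem}
\begin{proof}
Let $u<t$ and $x=m(u)$. By \eqref{upper} with $\gamma=1$ and H\"older's inequality,
\[
|G_x(t)|=|G_x(t)-G_x(u)|\le C\int_u^t(1+b).
\]
For $p=2$ the conclusion follows from \eqref{coerc}. For $p>2$ we get
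\[
d(t)\,|m(t)-m(u)|\le C\int_u^t(1+b),\qquad d(t):=\E|Z(t)-m(t)|^{p-2}.
\]
The function $d$ is continuous, so $m$ is locally absolutely continuous on the relatively open set $\{d>0\}$. On $\{d=0\}$ it coincides with the absolutely continuous function $\E[Z(t)]$. Therefore $m$ maps null sets to null sets, and the Banach-Zarecki theorem applies.
\end{proof}

The variation is estimated by means of the following elementary lemma.

\begin{lem}\label{lemBV}
Let $g:[0,T]\to\R$ be continuous, $k\ge1$ and $L>0$. Suppose that $\osc_Ig\le L|I|$ for every compact interval $I$ in which $g$ takes some value at more than $k$ points. Then $g$ has bounded variation.
\end{lem}
\begin{proof}
Call $I$ steep if $\osc_Ig\ge2L|I|>0$. In a steep interval each value is taken at most $k$ times, so $\TV_Ig\le k\osc_Ig$ by the indicatrix formula. We may therefore assume that $[0,T]$ is not steep.

Fix a finite partition of $[0,T]$. The absolute increments of $g$ over the cells that are not steep add up to at most $2LT$. By continuity, each steep cell can be enlarged to an interval $I$ with $\osc_Ig=2L|I|$. From these intervals select a minimal subfamily with the same union. If three intervals have a common point, one of them is covered by the other two. So every point lies in at most two selected intervals, and their lengths add up to at most $2T$. The absolute increments over the steep cells then add up to at most
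\[
\sum_{I\text{ selected}}\TV_Ig\le 2kL\sum_{I\text{ selected}}|I|\le4kLT.\qedhere
\]
\end{proof}

For $p>2$ and $x$ in the compact set $K=m([0,T])$, define
\[
S_x(t)=\big(\E|Z(t)-x|^{p-2}\big)^{1/(p-2)}.
\]

\begin{lem}\label{lemcrit}
Let $p>2$, $1<s=k+\gamma<p-1$ and $Z\in\Lip^1(L^p)$. Suppose that, for all $x\in K$ and all compact intervals $I\subset[0,T]$, we have $G_x\in C^k$ and
\begin{equation}\label{flat}
[G_x]_{s,I}\le C\sup_IS_x^{\,p-1-s},
\end{equation}
with $C$ independent of $x$ and $I$. Then $m$ is absolutely continuous.
\end{lem}
\begin{proof}
Suppose that $m$ takes the value $x$ at $k+1$ points of $I$. These points are zeros of $G_x$. By Rolle's theorem each of $G_x,G_x',\dots,G_x^{(k)}$ vanishes somewhere in $I$, whence
\begin{equation}\label{rolle}
\sup_I|G_x|\le|I|^s[G_x]_{s,I}.
\end{equation}
Fix $t\in I$, put $\rho=|m(t)-x|$ and $D=S_x(t)+\rho$, and suppose that $\rho\ge|I|$. Since $Z$ is Lipschitz in $L^p$,
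\[
\sup_IS_x\le C(S_x(t)+|I|)\le CD.
\]
The sum $|Z(t)-x|+|Z(t)-m(t)|$ dominates both $|Z(t)-x|$ and $\rho$. Thus \eqref{coerc}, \eqref{rolle} and \eqref{flat} give
\[
c\rho D^{p-2}\le|G_x(t)|\le C|I|^sD^{p-1-s}.
\]
Hence $\rho^s\le\rho D^{s-1}\le C|I|^s$. So in every case $\rho\le C|I|$, and $\osc_Im\le 2C|I|$. We conclude by Lemmas \ref{lemBV} and \ref{lemN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}(a) for $p\ge2$]
If $p=2$, then $s_*=1$ and Lemma \ref{lemN} applies. Let $p>2$. We may assume $s=s_*=k+\gamma$, so that
\begin{equation}\label{expo}
1<s\le\frac p2<p-1,\qquad \frac{s(p-2)}{s-1}=q.
\end{equation}
It remains to verify \eqref{flat}. Fix $x\in K$ and put $Y=Z-x$. The norm of $Y$ in $\Lip^s(L^q)$ is bounded uniformly in $x$.

For $j\le k-1$ we have $p-1-j>1$. Apply \eqref{upper} to the first derivatives of $\partial_t^i\partial_y^j\phi$ and use H\"older's inequality. This shows that $t\mapsto(\partial_t^i\partial_y^j\phi)(t,Y(t))$ is a $C^1$ curve in $L^{q/(p-1-j)}$, with derivative given by the chain rule. Consequently $G_x\in C^k$, and $G_x^{(k)}(t)$ is a fixed linear combination of the expectations of the products
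\[
\Pi(t)=(\partial_t^i\partial_y^j\phi)(t,Y(t))\,Y^{(n_1)}(t)\cdots Y^{(n_j)}(t),
\]
where $0\le j\le k$, each $n_l\ge1$, and $i+n_1+\dots+n_j=k$.

For $t\ne u$ in $I$, set $R=|Y(t)|+|Y(u)|$ and
\[
Q=\frac{|Y(t)-Y(u)|}{|t-u|}+\sum_{n=0}^k\left(|Y^{(n)}(t)|+|Y^{(n)}(u)|+\frac{|Y^{(n)}(t)-Y^{(n)}(u)|}{|t-u|^\gamma}\right).
\]
Then $R\le Q$ and $\|Q\|_q\le C$. We change the factors of $\Pi$ one at a time, using \eqref{upper} with $r=p-1-j>\gamma$ for the first one. Since $j+\gamma\le s$, we obtain
\begin{align*}
|\Pi(t)-\Pi(u)|&\le C|t-u|^\gamma\big(R^{p-1-j-\gamma}Q^{j+\gamma}+R^{p-1-j}Q^j\big)\\
&\le C|t-u|^\gamma R^{p-1-s}Q^s.
\end{align*}
Finally, by \eqref{expo} and H\"older's inequality with exponents $\frac{p-2}{p-1-s}$ and $\frac{p-2}{s-1}$,
\begin{equation}\label{holder}
\E[R^{p-1-s}Q^s]\le\big(\E R^{p-2}\big)^{\frac{p-1-s}{p-2}}\|Q\|_q^s\le C\sup_IS_x^{\,p-1-s}.
\end{equation}
This proves \eqref{flat}, and Lemma \ref{lemcrit} completes the proof.
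\end{proof}

\subsection{Gain of regularity for $1<p<2$}\label{Sec.small}
In this range $G_x$ may fail to be Lipschitz even when $Z$ is linear in $t$. We show directly that the dyadic difference quotients of $m$ are uniformly integrable.

Put $\beta=p-1\in(0,1)$ and $\alpha=\min\{s-1,1\}$. The hypothesis $s>s_*$ gives $\alpha q>1-\beta$. Let now $Y=Z-m$. For a dyadic interval $I=[u,t]$ of generation $n$, that is, of length $2^{-n}T$, define
\[
v_I=\frac{Z(t)-Z(u)}{|I|},\quad f_I=\frac{m(t)-m(u)}{|I|},\quad P_I=\frac{\phi(u,Y(t))-\phi(u,Y(u))}{|I|}.
\]
Let $I_1=[u,\bar t]$ and $I_2=[\bar t,t]$ be the halves of $I$. Since $v_I$ is the average of $Z'$ over $I$,
\begin{equation}\label{vI}
\|v_I\|_q\le C,\qquad\|v_{I_i}-v_I\|_q\le C2^{-n\alpha}.
\end{equation}
The variable $P_I$ has the sign of $v_I-f_I$. By \eqref{upper} with $r=\gamma=\beta$,
\begin{equation}\label{PI}
|P_I|\le C2^{n(1-\beta)}|v_I-f_I|^\beta,\qquad|\E P_I|\le C.
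\end{equation}
For the second bound we used that $\E[\phi(u,Y(u))]=0=\E[\phi(t,Y(t))]$. Moreover,
\[
P_{I_1}+P_{I_2}-2P_I=\frac1{|I_1|}\int_{I_1}\big[\partial_t\phi(\tau,Y(t))-\partial_t\phi(\tau,Y(\bar t))\big]d\tau,
\]
so that, again by \eqref{upper},
\begin{equation}\label{almost}
|P_{I_1}+P_{I_2}-2P_I|\le C2^{-n\beta}|v_{I_2}-f_{I_2}|^\beta.
\end{equation}
The argument rests on the function
\[
H_I(w)=\E[P_I\one_{\{v_I>w\}}],\qquad w\in\R,
\]
which records the contribution of the paths whose mean speed on $I$ exceeds $w$.

\begin{lem}\label{lemH}
The function $H_I$ is non-decreasing on $(-\infty,f_I]$ and non-increasing on $[f_I,\infty)$. There are $\lambda_0\ge1$ and $c>0$, independent of $I$, such that $H_I\ge0$ on $[\lambda_0,\infty)$ and
\[
H_I(w)\ge cf_I\qquad\text{whenever }\lambda_0\le w\le f_I.
\]
\end{lem}
\begin{proof}
The sign of $P_I$ gives the monotonicity, and also $H_I(w)\ge0$ for $w\ge f_I$. By Markov's inequality there is $R_0$, independent of $I$, such that the event
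\[
E_I=\{|v_I|+|Y(u)|+|Y(t)|\le R_0\}
\]
has probability at least $1/2$. Let $2R_0\le w\le f_I$. On $E_I$, inequality \eqref{lower} gives $-P_I\ge c(f_I-v_I)\ge cf_I/2$. Since $-P_I\ge0$ on $\{v_I\le w\}\supset E_I$, we obtain from \eqref{PI}
\[
H_I(w)=\E P_I+\E[-P_I\one_{\{v_I\le w\}}]\ge-C+cf_I/4.
\]
It suffices to take $\lambda_0=\max\{1,2R_0,8C/c\}$.
\end{proof}

When $I$ is halved, the speeds change slightly and some paths cross the level $w$. To absorb this effect we let $w$ vary in a slowly growing window. Fix $\varepsilon>0$ so small that
\[
\nu:=\min\{\beta,\ (\alpha-\varepsilon)q-(1-\beta)\}>0.
\]
For $\lambda\ge\lambda_0$, put $\mu_n=\frac17(1-2^{-\varepsilon})2^{-\varepsilon n}\lambda$ and
\[
\Lambda_n=\Big\{w:\ |w-2\lambda|\le7\sum_{0\le j<n}\mu_j\Big\}\subset[\lambda,3\lambda].
\]
For $I$ of generation $n$, let $B_I=\inf_{\Lambda_n}H_I$.

\begin{lem}\label{lemB}
There is $C$, independent of $n$ and $\lambda$, such that for every $I$ of generation $n$,
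\[
B_{I_1}+B_{I_2}\le2B_I+C(e_1+e_2),\qquad e_i:=2^{-\nu n}\lambda^{\beta-1}(1+|f_{I_i}|)^\beta.
\]
\end{lem}
\begin{proof}
Write $\mu=\mu_n$ and fix $w\in\Lambda_n$. Consider the points $w,w+3\mu,w+6\mu$ if $w\ge f_I$, and the points $w,w-3\mu,w-6\mu$ otherwise. Each $f_{I_i}$ is within distance $\mu$ of at most one of them. So one of the three points, say $w'$, satisfies $|w'-f_{I_i}|>\mu$ for $i=1,2$. We have $w'\in[\lambda,3\lambda]$, and $H_I(w')\le H_I(w)$ by Lemma \ref{lemH}.

By \eqref{almost}, H\"older's inequality and \eqref{vI},
\[
\E\big[|P_{I_1}+P_{I_2}-2P_I|\one_{\{v_I>w'\}}\big]\le C2^{-n\beta}\big(\E|v_{I_2}-f_{I_2}|\big)^\beta\,\bP(v_I>\lambda)^{1-\beta}\le Ce_2.
\]
Therefore
\begin{equation}\label{step1}
\sum_{i=1,2}\E[P_{I_i}\one_{\{v_I>w'\}}]\le2H_I(w)+Ce_2.
\end{equation}

Fix $i$. Put $w_i=w'+\mu$ if $f_{I_i}<w'-\mu$, and $w_i=w'-\mu$ if $f_{I_i}>w'+\mu$. Since $|w_i-w|\le7\mu$, we have $w_i\in\Lambda_{n+1}$. Define
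\[
\Delta=P_{I_i}\big(\one_{\{v_{I_i}>w_i\}}-\one_{\{v_I>w'\}}\big),\qquad d=|v_{I_i}-v_I|.
\]
We claim that $\Delta\le0$ on $\{d\le\mu\}$. If $w_i=w'+\mu$, the difference of the indicators is $0$ or $-1$ on this event. When it is $-1$, we have $v_{I_i}>w'-\mu>f_{I_i}$, so $P_{I_i}\ge0$. If $w_i=w'-\mu$, the difference is $0$ or $1$. When it is $1$, we have $v_{I_i}\le w'+\mu<f_{I_i}$, so $P_{I_i}\le0$. This proves the claim.

On $\{d>\mu\}$ the indicators can differ only if $|v_{I_i}-w'|\le d$. In that case, since $\mu\le\lambda$ and $\lambda\ge1$,
\[
|v_{I_i}-f_{I_i}|\le d+3\lambda+|f_{I_i}|\le4\lambda(1+|f_{I_i}|)\frac d\mu.
\]
On the same event $(d/\mu)^\beta\le(d/\mu)^q$. Hence, by \eqref{PI} and \eqref{vI},
\begin{align*}
\E\Delta&\le C2^{n(1-\beta)}\lambda^\beta(1+|f_{I_i}|)^\beta\,\E[(d/\mu)^q]\\
&\le C2^{n(1-\beta-(\alpha-\varepsilon)q)}\lambda^{\beta-q}(1+|f_{I_i}|)^\beta\le Ce_i.
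\end{align*}
It follows that $B_{I_i}\le H_{I_i}(w_i)\le\E[P_{I_i}\one_{\{v_I>w'\}}]+Ce_i$. We sum over $i$, use \eqref{step1} and take the infimum over $w\in\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}(a) for $p<2$]
Let $f_n$ be the step function equal to $f_I$ on each interval $I$ of generation $n$. Then $(f_n)$ is a dyadic martingale on $[0,T]$. Denote by $\langle\cdot\rangle$ the average over $[0,T]$ and put $M_n=\max_{j\le n}\langle|f_j|\rangle$.

By Lemma \ref{lemH}, $B_I\ge cf_I\one_{\{f_I\ge3\lambda\}}$. We average Lemma \ref{lemB} over each generation, iterate, and apply Jensen's inequality. Since $\sum_j2^{-\nu j}<\infty$, this gives
\[
c\,\langle f_n\one_{\{f_n\ge3\lambda\}}\rangle\le H_{[0,T]}(2\lambda)+C\lambda^{\beta-1}(1+M_n)^\beta.
\]
The variable $P_{[0,T]}$ is integrable, so $H_{[0,T]}(2\lambda)\to0$ as $\lambda\to\infty$. The same argument applies to $-Z$ with the cost $\ell(t,-y)$, whose pointwise minimizer is $-m$. Hence, for all large $\lambda$ and all $n$,
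\begin{equation}\label{UI}
\langle|f_n|\one_{\{|f_n|\ge3\lambda\}}\rangle\le\omega(\lambda)+C\lambda^{\beta-1}(1+M_n)^\beta,
\end{equation}
where $\omega$ does not depend on $n$ and $\omega(\lambda)\to0$ as $\lambda\to\infty$.

One fixed value of $\lambda$ gives $M_n\le C+C(1+M_n)^\beta$. As $\beta<1$, the sequence $(M_n)$ is bounded. Letting $\lambda\to\infty$ in \eqref{UI}, we see that $(f_n)$ is uniformly integrable. By the martingale convergence theorem it converges in $L^1(0,T)$ to some $f_\infty$. Then $m(t)=\int_0^tf_\infty$ at the dyadic points, and everywhere by continuity.
\end{proof}

\subsection{Sharpness of the exponents}\label{Sec.sharp}
For $\xi\in L^p$, let $m_p(\xi)$ be the minimum point of $x\mapsto\E|\xi-x|^p$. It is the zero of the strictly decreasing function $x\mapsto\E[\psi(\xi-x)]$, where $\psi(y)=|y|^{p-1}\operatorname{sgn}y$. The construction below joins faster and faster oscillations, in the spirit of the counterexamples for roots in \cite{GG}.

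\begin{lem}\label{lemblock}
Let $p\ne2$. For every large $N$ there are bounded random variables $U_N,V_N$ such that $\|U_N\|_q\le2$, $\|V_N\|_q\le2N^{-s_*}$ and
\[
m_p(U_N+V_N)=-m_p(U_N-V_N)>\frac1{2N}.
\]
\end{lem}
\begin{proof}
We drop the index $N$. In both cases below $(U,V)$ and $(-U,V)$ have the same law, which gives the equality. For the inequality we check that $\E[\psi(U+V-\frac1{2N})]>0$.

Let $p>2$. Put $r=N^{-s_*}$ and $\delta=r^{p-2}$, so that $\delta^{-1/q}r=1/N$. Take disjoint events $E_\pm$ of probability $\delta$ and set
\[
U=\delta^{-1/q}(\one_{E_+}-\one_{E_-}),\qquad V=N^{-1}\one_{E_+\cup E_-}.
\]
Then $\|U\|_q=2^{1/q}$ and $\|V\|_q=2^{1/q}r$. Up to a positive factor, the expectation equals
\[
\delta\big[(1+\tfrac r2)^{p-1}-(1-\tfrac r2)^{p-1}\big]-(1-2\delta)(\tfrac r2)^{p-1}\ge\delta r-(\tfrac r2)^{p-1}>0.
\]

Let $p<2$. Put $r=1/N$ and $\delta=r^{2-p}$. Split $\Omega$ into events $E_\pm$ of probability $(1-\delta)/2$ and an event $E_0$ of probability $\delta$. Set $U=\one_{E_+}-\one_{E_-}$ and $V=r\one_{E_0}$. Then $\|U\|_q\le1$, $\|V\|_q=N^{-s_*}$, and the expectation equals
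\[
\delta(\tfrac r2)^{p-1}-\tfrac{1-\delta}2\big[(1+\tfrac r2)^{p-1}-(1-\tfrac r2)^{p-1}\big]\ge2^{1-p}r-\tfrac r2>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}(b)]
We realize all the pairs $(U_N,V_N)$ as functions of one uniform variable that is $\cF_0$-measurable and independent of $W$. Take $\chi\in C_c^\infty(0,1)$ with $\chi=1$ on $[1/3,2/3]$, and define
\[
\xi_N(t)=\chi(t)\big(U_N+V_N\sin(tN\log N)\big),\qquad t\in\R.
\]
For $s<s_*$, the $\Lip^s(L^q)$ norm of $\xi_N$ is at most $C_s(1+N^{-s_*}(N\log N)^s)$, which is bounded in $N$. On $[1/3,2/3]$, the function $t\mapsto m_p(\xi_N(t))$ passes from below $-1/(2N)$ to above $1/(2N)$ at least $cN\log N$ times. Its variation is therefore at least $c\log N$.

Choose $N_n$ so that this variation exceeds $2^{n(s_*+1)}$, and set
\[
Z(t)=\sum_{n\ge1}2^{-n(s_*+1)}\xi_{N_n}(2^nt/T-1).
\]
The $n$-th term is supported in $(2^{-n}T,2^{1-n}T)$, and its norm in $\Lip^s(L^q)$ is at most $C_s2^{-n}$. So $Z\in\Lip^s(L^q)$ for every $s<s_*$.

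The paths of $Z$ are smooth on $(0,T]$ and vanish at $0$ and at the points $2^{-n}T$. Since $s_*>1$, we also have $\E\int_0^T|Z'|dt<\infty$. Thus the paths are a.s. absolutely continuous on $[0,T]$, and $Z$ is given by \eqref{ZF} with $z=Z'-aZ$.

Since $m_p$ is positively homogeneous, $m(t)=m_p(Z(t))$ has variation at least $1$ on each interval $[2^{-n}T,2^{1-n}T]$. Hence $m\notin\cA$, and by Proposition \ref{propred} there is no solution.
\end{proof}

\begin{rmk}\label{rmkdrift}
If $a$ is constant and $\alpha>0$, then $z\in\Lip^\alpha(L^q)$ implies $Z\in\Lip^{1+\alpha}(L^q)$, and the drift just constructed has every order $\alpha<s_*-1$. So, for $p\ne2$, the critical H\"older exponent of the drift itself is
\[
\frac{p-2}{q-p+2}\quad(p>2),\qquad\frac{2-p}{q}\quad(p<2).
\]
For $q=p$ it equals $1/2$ for the cubic cost and $1$ for the quartic cost. If $a$ is merely integrable and $\ell=|y|^p$, then $m=e^Am_p(e^{-A}Z)$, so the hypothesis of Theorem \ref{thmmain}(a) may be imposed on $e^{-A}Z$ instead of $Z$.
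\end{rmk}

\section{Examples}\label{Sec.4}
In this section and in the next one $\ell(t,y)=|y|^p$, the final cost is constant or equal to $|z-x|^p$, and $Z$ is given by \eqref{ZF}.

\subsection{A process bounded from below as drift}
For $p>2$, the result on power costs in \cite[Section 3.5]{ADKP} assumes that $\E|z(t)|^p$ is integrable, that $z>0$, and that $\partial_tG_x(t)$ is continuous. The last hypothesis can be dropped and the other two can be weakened.

\begin{prop}
Let $p\ge2$, $a\in L^1(0,T)$ and $\int_0^T\|z(t)\|_pdt<\infty$. Suppose that $z(t)\ge-b(t)$ a.s. for a.e. $t$, where $b\in L^1(0,T)$ is deterministic. Then Problem \eqref{prob} has a unique solution.
\end{prop}
\begin{proof}
Put $b_1(t)=\int_0^te^{-A}b$. The process $e^{-A}Z+b_1$ has non-decreasing paths. The map $m_p$ preserves the a.s. order, because $\psi$ is increasing, and it commutes with increasing affine maps. Hence $e^{-A}m+b_1$ is non-decreasing, and $m$ has bounded variation. By Minkowski's inequality, $Z$ satisfies the hypothesis of Lemma \ref{lemN}. That lemma and Proposition \ref{propred} give the result.
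\end{proof}

\subsection{A rough process as drift}
Let $a$ be constant and $z(t)=g(B^H(t))$, where $B^H$ is a fractional Brownian motion with Hurst index $H\in(0,1)$ and $g$ is $\kappa$-H\"older on $\R$, with $0<\kappa\le1$. Then $z\in\Lip^{\kappa H}(L^q)$ for every $q<\infty$. Since $s_*\to1$ as $q\to\infty$, Theorem \ref{thmmain} gives a unique optimal approximation for every $p>1$.

\subsection{A process with jumps as drift}
Jumps limit the regularity of $z$ in $L^q$ when $q$ is large. For $p>2$, however, it is enough to control conditional means of the increments.

\begin{prop}\label{propjump}
Let $a$ be constant. Problem \eqref{prob} has a unique solution in each of the following cases:
\begin{itemize}
\item[(i)] $1<p\le2$ and, for some $q\ge p$, $z(0)\in L^q$ and $\E|z(t)-z(u)|^q\le C|t-u|$;
\item[(ii)] $p>2$ and, for $q=\max\{p,2p-4\}$, $\sup_t\|z(t)\|_q<\infty$ and
\[
\big\|\E[z(t)\mid\cF_u]-z(u)\big\|_q\le C(t-u),\qquad u<t.
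\]
\end{itemize}
\end{prop}
\begin{proof}
In case (i), $Z\in\Lip^{1+1/q}(L^q)$ and $1/q>(2-p)/q$, so Theorem \ref{thmmain} applies.

In case (ii), $s=s_*(p,q)=\min\{p/2,2\}$, so $k=1$ and $\gamma=s-1$. The process $\zeta=z+aZ$ satisfies the same two bounds as $z$, and $Z(t)=\int_0^t\zeta$. In particular $Z\in\Lip^1(L^q)$. Let $x\in K$ and $Y=Z-x$. By the pathwise chain rule and Fubini's theorem, $G_x$ is a primitive of $\Gamma(t)=\E[\phi'(Y(t))\zeta(t)]$. For $u<t$, put $\eta=\E[\zeta(t)\mid\cF_u]-\zeta(u)$. As $Y(u)$ is $\cF_u$-measurable,
\[
\Gamma(t)-\Gamma(u)=\E\big[(\phi'(Y(t))-\phi'(Y(u)))\zeta(t)\big]+\E[\phi'(Y(u))\eta].
\]
Set $R=|Y(t)|+|Y(u)|$ and
\[
Q=R+|\zeta(t)|+\frac{|Y(t)-Y(u)|+|\eta|}{t-u}.
\]
Then $\|Q\|_q\le C$, and \eqref{upper} gives $|\Gamma(t)-\Gamma(u)|\le C(t-u)^\gamma\,\E[R^{p-1-s}Q^s]$. By \eqref{holder}, $G_x\in C^1$ and \eqref{flat} holds. We conclude by Lemma \ref{lemcrit} and Proposition \ref{propred}.
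\end{proof}

For every $p>1$, the proposition covers all $\{\cF_t\}$-L\'evy processes with a finite moment of order $\max\{2,p,2p-4\}$, whatever the sign of their jumps.

\section{A neuron with excitatory and inhibitory inputs}\label{Sec.5}
In the model of \cite[Section 5]{ADKP}, the membrane potential solves \eqref{SDE} with a constant $a<0$ and
\[
z(t)=\sum_{i=1}^M\beta_ie^{-\lambda(t-\cT_i)}\one_{\{\cT_i\le t\}}.
\]
Here $\lambda>0$, $\cT_i>0$ is the first firing time of the $i$-th input neuron, and $\beta_i$ is the amplitude of its stimulus. An inhibitory input corresponds to $\beta_i<0$, which the positivity hypothesis of \cite{ADKP} excludes when $p>2$.

\begin{prop}
Let $1<p<\infty$ and $q=\max\{p,2p-4\}$. Suppose that the variables $\beta_i$, the variables $\cT_i$ and $W$ are all independent, and that $\beta_i\in L^q$. Suppose also that each $\cT_i$ has a bounded density on $[0,T]$ and that $\bP(\cT_i>T)>0$. Then the membrane potential has a unique optimal Gauss-Markov approximation for the $p$-th power cost.
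\end{prop}
\begin{proof}
For $u<t$ we have
\[
|z(t)-z(u)|\le\sum_{i=1}^M|\beta_i|\big(\lambda(t-u)+\one_{\{u<\cT_i\le t\}}\big).
\]
For $p\le2$ this gives condition (i) of Proposition \ref{propjump} with $q=p$. For $p>2$, let $\cF_u$ be generated by the amplitudes and by $W(\tau)$ and $\one_{\{\cT_i\le\tau\}}$, for $\tau\le u$ and $i\le M$. Then
\[
\bP(u<\cT_i\le t\mid\cF_u)\le\frac{\bP(u<\cT_i\le t)}{\bP(\cT_i>T)}\le C(t-u),
\]
and condition (ii) follows.
\end{proof}

This includes exponential firing times and Gamma firing times with shape parameter at least $1$. For $p\le4$ only the $p$-th moment of the amplitudes is required.

\section{Concluding remarks}\label{Sec.6}
For running costs of order $p$ and compatible final costs, Theorem \ref{thmmain} derives the existence of the optimal approximation from moment bounds on the increments of the data. One does not need to solve \eqref{EL} first, or to locate the times at which it degenerates. Some condition of this kind cannot be avoided when $p\ne2$: the examples of Subsection \ref{Sec.sharp} have a strictly convex and coercive cost and satisfy both endpoint conditions, yet the infimum is not attained.

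The exponent $s_*(p,q)$ is sharp for every $p\ne2$ and $p\le q<\infty$, and the critical value is itself sufficient for $p>2$. For $p<2$ and $s=s_*$, the errors in Lemma \ref{lemB} are no longer summable over the generations, and we leave this case open.

\end{document}
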